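# The Exact Threshold for Estimating the Latent Block Model from Its Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary latent block model, the row and column sums generically suffice to recover the classes. We ask whether they also suffice to estimate the block probabilities. The answer depends on the shape of the matrix. Suppose that there are $n$ rows in $g$ classes and $d\le n$ columns in $m$ classes, with $\log n=o(d)$. An estimator based on the margins and consistent for almost every parameter exists if and only if
$$n\,/\,d^{\lfloor (m-1)(g-2)/g\rfloor}\longrightarrow\infty .$$
We also find the optimal rate, which is attained by adding a cumulant-matching step to the *Largest Gaps* algorithm. The lower bounds rest on a sharp formula for the Fisher information in the margins of a dense matrix of independent Bernoulli variables, with arbitrary probabilities and arbitrary shape.

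**Keywords:** Latent Block Model · Largest Gaps algorithm · Margins · Fisher information · Identifiability

## 1 Introduction

The Latent Block Model (LBM) of Govaert and Nadif [11] describes a matrix whose rows and columns fall into hidden classes, with one success probability for each pair of classes. When the whole $n\times d$ matrix is observed, these probabilities can be estimated at rate $(nd)^{-1/2}$ [5]. Brault and Channarond [4], extending work of Channarond, Daudin and Robin on graphs [7], showed that the classes can be found from much less. Their *Largest Gaps* (LG) algorithm recovers the classes, their numbers and their proportions from the row and column sums.

For the block probabilities, however, LG returns to the full matrix. We ask whether this return is necessary. The question matters whenever only totals are stored or released.

The mean margins give $g+m-1$ equations for $gm$ unknowns, so any positive answer must use the fluctuations. The law of a single sum of Bernoulli variables is known to be approximately governed by the first power sums of their parameters [9, 15]. Here there are $n+d$ dependent sums. Enumeration formulas [1, 6, 12] describe their joint law when the probabilities are constant or have additive logits, which is not the case in a generic LBM.

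The closest work that we know is by Tseng [17], on aggregated relational data. For square tables with probabilities $1/2\pm\kappa$ in a rank-one sign pattern, it gives the order of the Hellinger distance between the laws of the margins before and after a label swap, and a sharp local constant as $\kappa\to0$. It also stresses that identification by the law of the margins does not imply estimation from one sample. In that work $\kappa$ is known and the labels are sought. Here the labels are easy and the probabilities are unknown.

Section 3 presents an estimator that uses only the margins. Section 4 determines when a matrix is identified by the moments of its rows and columns. Section 5 gives the information formula, which contains Tseng's local constant as a special case, and then the threshold and the optimal rate. Section 6 gives examples. The proofs are in the appendices.

## 2 Notations and model

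Fix $g,m\ge2$ and probability vectors $\pi\in\mathbb R^g$ and $\rho\in\mathbb R^m$ with positive entries. The labels $Z_1,\dots,Z_n\sim\pi$ and $W_1,\dots,W_d\sim\rho$ are independent, with empirical proportions $\hat\pi$ and $\hat\rho$. Given the labels, the $X_{ij}$ are independent Bernoulli variables with parameters $\alpha_{Z_iW_j}$, where $\alpha\in\Omega=(0,1)^{g\times m}$. We observe only the margins
$$M=\big((X_{i+})_{i\le n},\,(X_{+j})_{j\le d}\big).$$

Limits are taken along a sequence of sizes such that
$$d\le n,\qquad d\to\infty,\qquad \log n=o(d).\tag{S}$$
The first condition can be arranged by transposing the matrix. The last is the condition used in [4].

Put $\tau_k=\sum_\ell\rho_\ell\alpha_{k\ell}$ and $\xi_\ell=\sum_k\pi_k\alpha_{k\ell}$. We say that $\alpha$ satisfies **(I)** if the $\tau_k$ are distinct and the $\xi_\ell$ are distinct. This holds for Lebesgue-almost every (a.e.) $\alpha$.

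Let $\kappa_a(p)$ be the $a$-th cumulant of a Bernoulli$(p)$ variable. Thus $\kappa_1=p$ and $\kappa_{a+1}=p(1-p)\kappa_a'$, so $\kappa_a$ is a polynomial of degree exactly $a$ with no constant term. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for Euclidean and $L^2$ norms.

## 3 Algorithm: *Largest Gaps* with cumulants

### 3.1 Main ideas

A single row sum in class $k$ is binomial with parameters $d$ and $\tau_k$. But all rows share the same column labels. Given the labels, the row sums of class $k$ are i.i.d. with cumulants
$$d\sum_\ell\hat\rho_\ell\,\kappa_a(\alpha_{k\ell}),\qquad a\ge1 .$$
In particular, they are in general less dispersed than binomial variables. This departure from the binomial law carries the missing information.

After division by $d$, the $a$-th row cumulant can be estimated with error of order $\varepsilon_a$. The corresponding error for the $b$-th column cumulant is $\varepsilon'_b$, where
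$$\varepsilon_a=\sqrt{d^{a-2}/n},\qquad \varepsilon'_b=\sqrt{n^{b-2}/d}.$$
So each column class supplies two equations, while each row class supplies one more equation whenever $n$ gains a factor $d$.

### 3.2 Algorithm

**Algorithm 1.** Input: the margins $M$.

1. (LG [4].) Sort the values $X_{i+}/d$ and cut at the gaps larger than $(\log n/d)^{1/4}$. Do the same for the $X_{+j}/n$, with threshold $(\log d/n)^{1/4}$. Number the classes in increasing order. The next steps use these classes, their numbers and their proportions.
2. For $a\le m$, let $d\,\hat K_{ka}$ be the $a$-th cumulant of the empirical distribution of the row sums in class $k$. For $b\le2$, define $n\,\hat K'_{\ell b}$ likewise from the column sums in class $\ell$.
3. Return a minimizer $\hat\alpha$, over $x\in[0,1]^{g\times m}$, of
$$\sum_{k,\;a\le m}\frac{\big(\hat K_{ka}-\sum_\ell\hat\rho_\ell\kappa_a(x_{k\ell})\big)^2}{\varepsilon_a^2}+\sum_{\ell,\;b\le 2}\frac{\big(\hat K'_{\ell b}-\sum_k\hat\pi_k\kappa_b(x_{k\ell})\big)^2}{\varepsilon_b'^{\,2}} .$$

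Steps 1 and 2 take $O(n\log n)$ operations. Step 3 is a polynomial minimization in the fixed dimension $gm$.

## 4 Identifiability from row and column moments

For $\alpha\in\mathbb R^{g\times m}$, let
$$U_{ka}(\alpha)=\sum_\ell\rho_\ell\alpha_{k\ell}^a,\qquad V_{\ell b}(\alpha)=\sum_k\pi_k\alpha_{k\ell}^b .$$
For integers $r\ge s\ge1$, the *moment map* is
$$\Phi_{r,s}=\big((U_{ka})_{k\le g,\,a\le r},\ (V_{\ell b})_{\ell<m,\,b\le s}\big):\mathbb R^{g\times m}\to\mathbb R^N,\qquad N=gr+(m-1)s .$$
The omitted moments $V_{mb}$ are linear functions of $\Phi_{r,s}$, because $\sum_k\pi_kU_{kb}=\sum_\ell\rho_\ell V_{\ell b}$. We write $\hat\Phi_{r,s}$ for the same map with weights $\hat\pi,\hat\rho$. Two distinct matrices with the same image are called *twins*.

**Theorem 1 (Identifiability).**

1. For a.e. $\alpha$, the differential $D\Phi_{r,s}(\alpha)$ has rank $\min(N,gm)$.
2. If $N>gm$, then a.e. $\alpha$ has no twin.
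3. If $N=gm$ and $r\ge2$, then a.e. $\alpha$ has a twin in $\mathbb R^{g\times m}$, and $D\Phi_{r,s}$ is invertible at both matrices.

The proof is in Appendix A. To compare $N$ with $gm$, put
$$\gamma_s=\frac{(m-1)(g-s)}{g},\qquad\text{so that}\qquad N-gm=g\,(r-1-\gamma_s).$$
Three orders will matter:
$$r_1=1+\lceil\gamma_1\rceil,\qquad r_2=\max(2,\,1+\lceil\gamma_2\rceil),\qquad r_0=2+\lfloor\gamma_2\rfloor .$$
For $s=1,2$, the integer $r_s$ is the least $r\ge s$ with $N\ge gm$. The integer $r_0$ is the least $r$ with $N>gm$ when $s=2$. All three lie in $[2,m]$, and $r_2\le r_1$.

## 5 Consistency

### 5.1 Label switching

Under (I), let $\alpha^\uparrow$ be $\alpha$ with its rows sorted by increasing $\tau_k$ and its columns by increasing $\xi_\ell$. The *error* of an estimator $\hat\alpha$ is $|\hat\alpha-\alpha^\uparrow|$, taken to be infinite if the dimensions differ. The estimator is *consistent at* $\alpha$ if its error tends to zero in probability.

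### 5.2 A non-asymptotic information formula

No block structure is assumed in this subsection. Let $2\le d\le n$, and let the cells $e=(i,j)$ be independent Bernoulli variables with parameters $p_e\in[p_0,1-p_0]$, where $p_0>0$. For $H\in\mathbb R^{n\times d}$, let $I(H)$ be the Fisher information of $M$ at $t=0$ in the family $p+tH$.

Put $v_e=p_e(1-p_e)$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times d}$ onto
$$\mathcal A=\big\{(\sqrt{v_{ij}}\,(x_i+y_j))_{i,j}:\ x\in\mathbb R^n,\ y\in\mathbb R^d\big\}.$$
Define
$$B_a(H)=\sum_{e,f}\frac{H_e\kappa_a'(p_e)}{v_e^{a/2}}\,\frac{H_f\kappa_a'(p_f)}{v_f^{a/2}}\,(\Pi_{ef})^a,\qquad I_K(H)=\sum_{a=1}^K\frac{B_a(H)}{a!}.$$

**Theorem 2 (Information in the margins).** For every $K\ge1$ there is a constant $C=C(K,p_0)$ such that, for all $n,d,p$ and $H$,
$$\Big|\sqrt{I(H)}-\sqrt{I_K(H)}\Big|\le Cd^{-1/2}\sqrt{I_K(H)}+Cd^{-K/2}\|H\|.\tag{1}$$
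Moreover, up to constants depending only on $a$ and $p_0$,
$$B_a(H)\asymp\frac1{d^{a}}\sum_i\Big(\sum_jH_{ij}\kappa_a'(p_{ij})\Big)^2+\frac1{n^{a}}\sum_j\Big(\sum_iH_{ij}\kappa_a'(p_{ij})\Big)^2+\frac{\mathbf 1_{a\ge2}}{nd^{a-1}}\sum_e\big(H_e\kappa_a'(p_e)\big)^2.\tag{2}$$

The proof is in Appendix B. It uses no local limit theorem, which is why the shape of the matrix is unrestricted.

**Remark 1.** Since $\kappa_2'$ and $\kappa_3'$ have no common root, (2) gives $I_3(H)\ge c\|H\|^2/(nd^2)$. Hence, if $n\le d^{K-3}$,
$$I(H)=\big(1+O(d^{-1/2})\big)I_K(H)\qquad\text{uniformly in }H .$$
For example, take $p\equiv1/2$, $n=d$ and $H$ with zero margins. Then $B_1=B_2=B_4=0$ and $B_3\sim96\|H\|^2/n^3$. The margins therefore keep a fraction $\sim4/n^3$ of the full information $4\|H\|^2$. This is the constant found in [17, Section 3].

**Corollary 1.** Let $r\ge s\ge1$. Suppose that $\sum_jH_{ij}p_{ij}^{a-1}=0$ for all $i$ and $1\le a\le r$, and that $\sum_iH_{ij}p_{ij}^{b-1}=0$ for all $j$ and $1\le b\le s$. Then
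$$\sqrt{I(H)}\le C(r,p_0)\,\Lambda_{r,s}\,|H|,\qquad\text{where}\quad \Lambda_{r,s}^2=1+nd^{1-r}+dn^{1-s}.$$

*Proof.* Take $K=r$. In (2), the row terms vanish, and so do the column terms with $a\le s$. The other column terms are $O(dn^{1-s}|H|^2)$, and the last terms are $O(|H|^2)$. Finally, $d^{-r}\|H\|^2\le nd^{1-r}|H|^2$. ∎

In an LBM conditioned on its labels, the corollary applies to $H_{ij}=h_{Z_iW_j}$ whenever $D\hat\Phi_{r,s}(\alpha)h=0$. Its constant does not depend on the number of blocks.

### 5.3 Threshold and optimal rate

Define
$$\psi=\min\big\{\varepsilon_{r_1},\ \max(\varepsilon_{r_2},d^{-1/2})\big\}=\max\big\{\varepsilon_{r_2},\ \min(\varepsilon_{r_1},d^{-1/2})\big\}.$$

**Theorem 3 (Threshold and rate).** Assume (S), and consider the condition
$$n/d^{\lfloor\gamma_2\rfloor}\to\infty.\tag{T}$$

1. If (T) holds, then $\psi\to0$, and Algorithm 1 has error $O_P(\psi)$ for a.e. $\alpha\in\Omega$.
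2. If (T) holds, then for every estimator based on $M$, the set of $\alpha$ at which its error is $o_P(\psi)$ has measure zero.
3. If (T) fails, then every estimator based on $M$ is inconsistent on a set of positive measure. If moreover $\gamma_2$ is not an integer, it is inconsistent at a.e. $\alpha$.

Parts 2 and 3 remain true for estimators that are also given $\pi$, $\rho$ and all the labels.

The proof is in Appendix C.

**Remark 2.** Part 3 cannot be proved by comparing two fixed parameters. Let $\alpha\neq\alpha'$ be sorted, satisfy (I), and differ in row $k$. The statistic $\hat K_{k1}-\sum_\ell\hat\rho_\ell\alpha_{k\ell}$ is $O_P((nd)^{-1/2})$ under $\alpha$. Under $\alpha'$ it is shifted by $\sum_\ell\hat\rho_\ell(\alpha'_{k\ell}-\alpha_{k\ell})$, an average of $d$ i.i.d. variables that are not almost surely zero. Comparing its absolute value with $n^{-1/4}d^{-1/2}$ therefore gives a consistent test. The margins distinguish any two such parameters, even when they cannot estimate $\alpha$.

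## 6 Examples

*Comparable sides.* If $n\asymp d$, then (T) holds only when $\min(g,m)=2$ or $g=m=3$. The optimal rate is then $n^{-1/2}$, against $n^{-1}$ for the full matrix.

*Equal numbers of classes.* If $g=m\ge4$, the threshold is $n\gg d^{m-3}$.

*Five row classes and four column classes.* These are the numbers used in the simulations of [4]. For $n\ge d$ we have $r_2=3$ and $r_1=4$, so Theorem 3 gives, for a.e. $\alpha$:

| Shape | Optimal error |
|---|---|
| $n\asymp d$ | does not tend to zero |
| $d\ll n\le d^2$ | $\sqrt{d/n}$ |
| $d^2\le n\le d^3$ | $1/\sqrt d$ |
| $n\ge d^3$ | $d/\sqrt n$ |

For $d\ge n$, transposition gives the threshold $d\gg n^2$. Thus, as columns are added, a.e. consistent estimation is possible for $d\ll n$, impossible for $n\lesssim d\lesssim n^2$, and possible again for $d\gg n^2$.

## 7 Conclusion and discussion

Whatever the numbers of classes, the margins of a sufficiently oblong matrix satisfying (S) determine a generic LBM completely. Theorem 3 says exactly how oblong the matrix must be. The useful information lies in the non-binomial shape of the row sums within each class, so fitting a binomial mixture to them, as suggested in [4], would discard it.

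The results concern dense matrices, fixed $g$ and $m$, and almost every parameter. When $\gamma_2$ is an integer and $d^{\gamma_2-1}\ll n\lesssim d^{\gamma_2}$, we show that every estimator fails on a set of positive measure, but we do not describe the ambiguous parameters completely.

## Appendix A. Proof of Theorem 1

The argument adapts the use of stresses in Connelly's work on generic global rigidity [8]. The recovery of a single vector from power sums is studied in [13].

Write $\Phi=\Phi_{r,s}$. Let $\mathcal S$ be the space of $g\times m$ arrays of polynomials $F_{k\ell}=P_k-Q_\ell$, with $\deg P_k<r$ and $\deg Q_\ell<s$. One may normalize $Q_m=0$, so $\dim\mathcal S=N$.

The gradient of a linear form composed with $\Phi$ is $(\pi_k\rho_\ell F_{k\ell}(\alpha_{k\ell}))_{k,\ell}$ for some $F\in\mathcal S$. This identifies the linear forms on $\mathbb R^N$ with $\mathcal S$. The annihilator of the range of $D\Phi(\alpha)$ is therefore the space of *stresses*
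$$\mathcal S_\alpha=\{F\in\mathcal S:\ F_{k\ell}(\alpha_{k\ell})=0\text{ for all }k,\ell\}.$$

**Part 1.** Let $c=\min_\alpha\dim\mathcal S_\alpha$. This minimum is attained outside a proper algebraic set, and there the rank is $N-c$. If $c=0$, we are done.

Suppose that $c>0$. Solving the stress equations over the field of rational functions gives a nonzero family of stresses depending polynomially on $\alpha$. The equations are symmetric under permutations of rows and of columns. So for each $(k,\ell)$ there is such a family whose $(k,\ell)$ entry is not identically zero. A generic linear combination of these families shows that, outside a proper algebraic set, $\alpha$ has a *full* stress, meaning one in which no $F_{k\ell}$ is the zero polynomial.

Let $G$ be the complement of the two algebraic sets. The pairs $(\alpha,F)$ with $\alpha\in G$ and $F$ a full stress form a manifold $\mathcal I$ of dimension $gm+c$. The projection $\mathcal I\to\mathcal S$ has finite fibres, because $\alpha_{k\ell}$ must be a root of $F_{k\ell}$. By the constant rank theorem, it is an immersion at some point of every nonempty open subset of $\mathcal I$. Hence $gm+c\le N$, and the rank $N-c$ equals $gm$.

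**Part 2.** Now $c=N-gm>0$, so $\dim\mathcal I=N$. Suppose that the semialgebraic set of matrices having a twin has positive measure. By semialgebraic choice and smooth cell decomposition [18], there are a nonempty open set $O\subset G$ and a $C^1$ map $\beta$ on $O$ with $\beta(\alpha)\ne\alpha$ and $\Phi(\beta(\alpha))=\Phi(\alpha)$.

Differentiating gives $D\Phi(\beta)\,D\beta=D\Phi(\alpha)$. The right side has rank $gm$, so the two differentials of $\Phi$ have the same range. Thus $\mathcal S_{\beta(\alpha)}=\mathcal S_\alpha$.

Choose $(\alpha,F)\in\mathcal I$ above $O$ at which the projection to $\mathcal S$ is a local diffeomorphism. Choose $(k,\ell)$ with $\delta=\beta(\alpha)_{k\ell}-\alpha_{k\ell}\ne0$. Subtract a small constant $t$ from every entry in column $\ell$ of $F$. The result is still in $\mathcal S$, so it is a stress of continuously varying twins $\alpha(t)$ and $\beta(t)$.

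Outside column $\ell$, the entries of $\alpha(t)$ and $\beta(t)$ are roots of fixed nonzero polynomials, so they are constant. The equality $U_{k1}(\alpha(t))=U_{k1}(\beta(t))$ then forces $\beta_{k\ell}(t)=\alpha_{k\ell}(t)+\delta$. Consequently
$$F_{k\ell}(\alpha_{k\ell}(t))=t=F_{k\ell}(\alpha_{k\ell}(t)+\delta).$$
The first equality shows that $F_{k\ell}$ is nonconstant and that $\alpha_{k\ell}(t)$ takes infinitely many values. The second then shows that $F_{k\ell}$ has period $\delta$. A nonconstant polynomial cannot be periodic.

**Part 3.** The map $\Phi:\mathbb R^{gm}\to\mathbb R^{gm}$ is proper, since $\sum_kU_{k2}\ge(\min_\ell\rho_\ell)\|\alpha\|^2$. It is not onto, since $U_{k2}\ge0$. A proper smooth map of $\mathbb R^{gm}$ to itself that is not onto has degree zero [2, §4]. Every regular value therefore has an even number of preimages. By Part 1 and Sard's theorem, $\Phi(\alpha)$ is a regular value for a.e. $\alpha$. ∎

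## Appendix B. Proof of Theorem 2

Put $\eta=d^{-1/2}$ and $Y_e=(X_e-p_e)/\sqrt{v_e}$. Constants depend only on $p_0$ and on the orders of the tensors involved. The score of the full matrix is $S=\sum_eH_eY_e/\sqrt{v_e}$, and
$$I(H)=\|\mathbb E[S\mid M]\|^2 .$$
Write $\varphi\equiv\varphi'$ if $\mathbb E[\varphi\mid M]=\mathbb E[\varphi'\mid M]$. The plan is to replace $S$ by equivalent polynomials of smaller and smaller norm.

For a tensor $T$ of order $a$ indexed by cells, put
$$T[Y]=\sum_{e_1,\dots,e_a\text{ distinct}}T_{e_1\dots e_a}Y_{e_1}\cdots Y_{e_a}.$$
Then $\|T[Y]\|^2\le a!\,\|T\|^2$, and different orders are orthogonal. Every function of $X$ has a Fourier expansion $\varphi=\sum_aT_a[Y]/a!$, with $T_a$ symmetric and zero on repeated indices, and $\|\varphi\|^2=\sum_a\|T_a\|^2/a!$ (see [14]).

### B.1 The projection

Let $\delta_e$, $\delta_i$ and $\delta'_j$ denote the basis vectors indexed by cells, rows and columns. Define $A:\mathbb R^{n\times d}\to\mathbb R^{n+d}$ by
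$$A\delta_{ij}=\sqrt{v_{ij}}\,\big(d^{-1/2}\delta_i+n^{-1/2}\delta'_j\big).$$
The operator $A^\top$ is bounded and has range $\mathcal A$. Every $u\in\mathcal A$ can be written as $A^\top y$ with the column coordinates of $y$ summing to zero, and then $\|y\|=\|u/\sqrt v\|\le C\|u\|$. So the nonzero singular values of $A$ are bounded above and below. It follows that
$$\max_{e,f}|\Pi_{ef}|=\max_e\Pi_{ee}\le C\eta^2,\qquad \|\Pi^{\otimes a}T\|\asymp\|A^{\otimes a}T\|.\tag{3}$$

Take $T=\sum_eH_e\kappa_a'(p_e)v_e^{-a/2}\delta_e^{\otimes a}$. Then $\|\Pi^{\otimes a}T\|^2=B_a(H)$, while
$$A^{\otimes a}T=\sum_{i,j}H_{ij}\kappa_a'(p_{ij})\big(d^{-1/2}\delta_i+n^{-1/2}\delta_j'\big)^{\otimes a}.$$
The coordinates involving only a row, or only a column, give the first two terms of (2). Each remaining nonzero coordinate determines a single cell. Together they give the third term, because $\sum_{b=1}^{a-1}\binom abn^{-b}d^{b-a}\asymp n^{-1}d^{1-a}$ for $a\ge2$. This proves (2).

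### B.2 Derivatives under exponential tilting

For $u\in\mathcal A$, let $\mathbb E_u$ be expectation under the law tilted by $e^{\langle u,Y\rangle}$. Let $J_a\varphi\in\mathcal A^{\otimes a}$ be the $a$-th derivative of $u\mapsto\mathbb E_u\varphi$ at $0$. Since $\langle u,Y\rangle$ is a function of $M$, equivalent functions have the same tensors $J_a$.

Under the tilt the cells remain independent, and
$$\mathbb E_uY_e=\sum_{b\ge1}c_{e,b}u_e^b,\qquad c_{e,b}=\frac{\kappa_b'(p_e)\,v_e^{(1-b)/2}}{b!}.$$
Define linear maps $\Theta_b$ by $\Theta_b\delta_e=c_{e,b}(\Pi\delta_e)^{\otimes b}$. Then $\Theta_1=\Pi$. For $b\ge2$, the Gram matrix of $\Theta_b$ has entries $c_{e,b}c_{f,b}(\Pi_{ef})^b$. Its absolute row sums are $O(\eta^{2b-2})$, by (3) and the identity $\sum_f\Pi_{ef}^2=\Pi_{ee}$. Hence $\Theta_b$ has operator norm at most $C\eta^{b-1}$. Since $J_aS=a!\,\Theta_a(H/\sqrt v)$, we obtain
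$$\|J_aS\|^2=B_a(H)\le C\eta^{2a-2}\|H\|^2.\tag{4}$$

**Lemma 1 (Tilting).** If $\varphi$ has Fourier tensors $T_a$, then $\|J_a\varphi-\Pi^{\otimes a}T_a\|\le C\eta\|\varphi\|$.

*Proof.* By independence, $\mathbb E_u\varphi=\sum_q\langle T_q,(\mathbb E_uY)^{\otimes q}\rangle/q!$. Its homogeneous part of degree $a$ is
$$\sum_{q\le a}\frac1{q!}\sum_{\substack{b_1+\dots+b_q=a\\ b_1,\dots,b_q\ge1}}\big\langle(\Theta_{b_1}\otimes\dots\otimes\Theta_{b_q})T_q,\ u^{\otimes a}\big\rangle .$$
The term $q=a$ contributes $\Pi^{\otimes a}T_a$ to $J_a\varphi$. Every other term contains a factor $\Theta_b$ with $b\ge2$, and symmetrization does not increase norms. ∎

### B.3 Switching

The next lemma uses the classical fact [16] that exchanging the two diagonal $2\times2$ patterns preserves the margins.

**Lemma 2 (Switching).** Let $T$ have order $a\ge1$ and satisfy $\Pi^{\otimes a}T=0$. Then $T[Y]\equiv\varphi$ for some polynomial $\varphi$ of degree at most $a+3$ with $\|\varphi\|\le C\eta\|T\|$.

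*Proof.* By telescoping,
$$T=\sum_{b=1}^a\big(\Pi^{\otimes(b-1)}\otimes(\mathrm{Id}-\Pi)\otimes\mathrm{Id}^{\otimes(a-b)}\big)T .$$
Permuting indices does not change $T[Y]$. So we may assume that $T$ is orthogonal to $\mathcal A$ in its first index.

Fix a tuple $F$ of $a-1$ distinct cells, and let $Y_F=\prod_{f\in F}Y_f$. Put $h_e=\sqrt{v_e}\,T_{e,F}$ and $\chi_e=Y_e/\sqrt{v_e}$. The contribution of $F$ to $T[Y]$ is $Y_F\sum_{e\notin F}h_e\chi_e$.

The matrix $h$ has zero margins. Therefore, for every array $x$,
$$\sum_eh_ex_e=\frac1{nd}\sum_{c}h_{ij}\,(x_{ij}+x_{i'j'}-x_{ij'}-x_{i'j}),\tag{5}$$
where $c=(i,i',j,j')$ runs over the ordered rectangles, with $i\ne i'$ and $j\ne j'$.

Let $\Delta_c$ be the indicator of the pattern $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ on $c$ divided by its probability, minus the same quantity for $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. If $c$ avoids $F$, then $(Y_F,M)$ has the same conditional law given either pattern. Hence $Y_F\Delta_c\equiv0$.

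We have $X_e/p_e=1+(1-p_e)\chi_e$ and $(1-X_e)/(1-p_e)=1-p_e\chi_e$. Expanding gives
$$\Delta_c=\chi_{ij}+\chi_{i'j'}-\chi_{ij'}-\chi_{i'j}+\text{(multilinear terms of degrees 2 to 4)},$$
with bounded coefficients. Apply (5) to $x_e=\chi_e\mathbf 1_{e\notin F}$. Then
$$R_F:=\sum_{e\notin F}h_e\chi_e-\frac1{nd}\sum_{c\cap F=\emptyset}h_{ij}\Delta_c=\frac1{nd}\sum_ch_{ij}\sum_{\emptyset\ne B\subset c\setminus F}\lambda_{c,B}Y_B,$$
where $|\lambda_{c,B}|\le C$. Moreover, $\lambda_{c,B}=0$ unless $B$ has at least two cells or $c$ meets $F$.

Two distinct cells lie in at most $4n$ ordered rectangles. So each $B$ receives contributions from at most $Cn$ rectangles, while each rectangle contributes to at most 15 sets $B$. The Cauchy–Schwarz inequality gives
$$\|R_F\|^2\le\frac{Cn}{(nd)^2}\sum_ch_{ij}^2\le\frac Cd\|h\|^2 .$$

Finally, $T[Y]\equiv\varphi:=\sum_FY_FR_F$. Each monomial of $\varphi$ has degree at most $a+3$, and so arises from a bounded number of tuples $F$. Thus $\|\varphi\|^2\le C\sum_F\|R_F\|^2\le C\eta^2\|T\|^2$. ∎

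### B.4 Proof of (1)

Let $\varphi\equiv S$ have degree at most $D$ and Fourier tensors $T_a$. It has mean zero and satisfies $J_a\varphi=J_aS$, so
$$\varphi=\sum_{a=1}^D\frac{(J_aS)[Y]}{a!}+\sum_{a=1}^D\frac{(\Pi^{\otimes a}T_a-J_a\varphi)[Y]}{a!}+\sum_{a=1}^D\frac{(T_a-\Pi^{\otimes a}T_a)[Y]}{a!}.$$
Apply (4), Lemma 1 and Lemma 2 to the three sums, respectively. This produces $\varphi^+\equiv S$, of degree at most $D+3$, with
$$\|\varphi^+\|\le\sqrt{I_D}+C\eta\|\varphi\| .$$
Start from $\varphi=S$ and repeat $K$ times. Since conditional expectation is a contraction,
$$\sqrt I\le(1+C\eta)\sqrt{I_{3K}}+C\eta^K\|H\| .$$
By (4), $\sqrt{I_{3K}}\le\sqrt{I_K}+C\eta^K\|H\|$. This proves the upper bound.

For the lower bound, apply Lemma 1 to $\varphi=\mathbb E[S\mid M]$. Its norm is $\sqrt I$ and $J_a\varphi=J_aS$, so $\sqrt{I_K}\le(1+C\eta)\sqrt I$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The upper bound

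Assume (I). As in [4], Hoeffding's inequality gives $\max_i|X_{i+}/d-\tau_{Z_i}|=O_P(\sqrt{\log n/d})$, and similarly for the columns. So, with probability tending to one, Step 1 finds the true classes in sorted order. We may therefore analyse the algorithm run with the true labels.

Given the labels, the centred row sums of a class, divided by $\sqrt d$, are i.i.d. with bounded moments of every fixed order. Their empirical moments, and hence their empirical cumulants, have errors $O_P(n^{-1/2})$. Rescaling shows that $\hat K_{ka}$ has error $O_P(\varepsilon_a)$. Likewise, $\hat K'_{\ell b}$ has error $O_P(\varepsilon'_b)$.

The criterion of Step 3 is thus $O_P(1)$ at $\alpha$, and so also at $\hat\alpha$. Each power $p^a$ is a linear combination of $\kappa_1,\dots,\kappa_a$. Therefore, for $s\le2$ and $s\le r\le m$,
$$|\hat\Phi_{r,s}(\hat\alpha)-\hat\Phi_{r,s}(\alpha)|=O_P(\varepsilon_r+\varepsilon'_s).\tag{6}$$

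Condition (T) says that $\varepsilon_{r_0}\to0$. Since $(\hat\pi,\hat\rho)\to(\pi,\rho)$, (6) gives $\Phi_{r_0,2}(\hat\alpha)\to\Phi_{r_0,2}(\alpha)$ in probability. By Theorem 1(2) and compactness, $\hat\alpha\to\alpha$ in probability for a.e. $\alpha$.

By Theorem 1(1), for a.e. $\alpha$ the differential $D\Phi_{r_s,s}(\alpha)$ is injective for both $s=1$ and $s=2$. Hence
$$|\hat\Phi_{r_s,s}(x)-\hat\Phi_{r_s,s}(\alpha)|\ge c\,|x-\alpha|$$
whenever $(x,\hat\pi,\hat\rho)$ is close to $(\alpha,\pi,\rho)$. So (6) bounds the error both by $O_P(\varepsilon_{r_1})$ and by $O_P(\varepsilon_{r_2}+d^{-1/2})$. Finally, $\psi\to0$ because $r_2\le r_0$. This proves Part 1.

### C.2 Fewer equations than unknowns

The next proof is an $L^1$ version of the integration by parts behind the van Trees inequality [10].

**Proposition 1.** Let $r\ge s\ge1$ and $N<gm$. For every estimator based on $(M,Z,W)$, the set of $\alpha$ at which its error is $o_P(1/\Lambda_{r,s})$ has measure zero.

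*Proof.* Put $x_{k\ell}=\hat\pi_k\hat\rho_\ell h_{k\ell}$. The condition $D\hat\Phi_{r,s}(\alpha)h=0$ becomes
$$\sum_\ell x_{k\ell}\alpha_{k\ell}^{a-1}=0\quad(k\le g,\ a\le r),\qquad \sum_kx_{k\ell}\alpha_{k\ell}^{b-1}=0\quad(\ell\le m,\ b\le s).$$
At most $N<gm$ of these equations are independent, so they have a nonzero solution $x(\alpha)$ that is polynomial in $\alpha$. By symmetry, we may assume that $x_{11}$ is not identically zero.

Given $\zeta>0$, choose a smooth function $0\le w\le1$, compactly supported in $\Omega\cap\{x_{11}\ne0\}$, with $\int_\Omega(1-w)\le\zeta$. Condition on labels satisfying $\hat\pi\ge\pi/2$ and $\hat\rho\ge\rho/2$, an event whose probability tends to one. Rescaling $x$ gives a vector field $h(\alpha)\in\ker D\hat\Phi_{r,s}(\alpha)$ with $h_{11}=1$. This field and its first derivatives are bounded on the support of $w$, uniformly over such labels.

Let $f_\alpha(y)=\mathbb P_\alpha(M=y\mid Z,W)$. By Cauchy–Schwarz and Corollary 1, $\sum_y|\partial_hf_\alpha(y)|\le C_w\Lambda_{r,s}$ on the support of $w$.

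Let $\hat a$ be any real-valued estimator, and let $\phi(t)=\max(-\delta,\min(t,\delta))$. Since $h_{11}=1$, integration by parts gives
$$\begin{aligned}\int w\,\mathbb P_\alpha(|\hat a-\alpha_{11}|\le\delta\mid Z,W)\,d\alpha&=\sum_y\int wf_\alpha(y)\,\partial_h\phi(\alpha_{11}-\hat a(y))\,d\alpha\\&\le\delta\sum_y\int\big|\operatorname{div}\big(wf_\alpha(y)h\big)\big|\,d\alpha\ \le\ C_w\delta\Lambda_{r,s}.\end{aligned}$$
Take $\delta=t/\Lambda_{r,s}$ and average over the labels. We obtain
$$\limsup\int_\Omega\mathbb P_\alpha\big(|\hat a-\alpha_{11}|\le t/\Lambda_{r,s}\big)\,d\alpha\le\zeta+C_wt .$$

If an estimator of $\alpha^\uparrow$ has error $o_P(1/\Lambda_{r,s})$, then one of its $gm$ entries is within $t/\Lambda_{r,s}$ of $\alpha_{11}$, with probability tending to one. By Fatou's lemma, the set of such $\alpha$ has measure at most $gm(\zeta+C_wt)$. Let $t\to0$, and then $\zeta\to0$. ∎

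### C.3 As many equations as unknowns

Here generic twins are isolated, so no path in the model joins them while keeping the moments fixed. We construct such a path in a model with more blocks. Write $\Phi=\Phi_{r,2}$, and call a matrix *regular* if $D\Phi$ is invertible there.

**Lemma 3 (Joining twins).** Let $r\ge s=2$ and $N=gm$, and suppose that $\Lambda_{r,2}$ is bounded. There are regular twins $\alpha^*,\beta^*\in\Omega$ satisfying (I), and a neighbourhood of $(\alpha^*,\beta^*,\pi,\rho)$, with the following property. If $d$ is large, $(\alpha,\beta,\hat\pi,\hat\rho)$ lies in this neighbourhood, and $\hat\Phi(\alpha)=\hat\Phi(\beta)$, then the laws of $M$ given the labels under $\alpha$ and under $\beta$ are within total variation distance $1/2$.

*Proof.* By Theorem 1(3), there are regular real twins $\alpha^0,\beta^0$ satisfying (I). Let $y$ be their common image. Let $\Psi_0,\Psi_1$ be local inverses of $\Phi$ near $y$, with $\Psi_0(y)=\alpha^0$ and $\Psi_1(y)=\beta^0$.

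*Step 1: moving copies one at a time.* Take $L\ge3$ matrices $\omega_1,\dots,\omega_L$, all initially equal to $\alpha^0$. During stage $u$, move $\omega_u$ along the segment from $\alpha^0$ to $\beta^0$, and set
$$y'=y-\frac{\Phi(\omega_u)-y}{L-1},\qquad \omega_{u'}=\begin{cases}\Psi_1(y')&\text{if }u'<u,\\ \Psi_0(y')&\text{if }u'>u.\end{cases}$$
This is well defined for a large fixed $L$. The stages join continuously, because $y'=y$ at their ends. At all times $\sum_u\Phi(\omega_u)=Ly$, and at most one of the matrices is not regular.

*Step 2: a Latin square.* Form the $gL\times mL$ matrix $\Gamma$ whose patch $(u,u')$ is $\omega_{u+u'}$, with indices modulo $L$. Give its rows the weights $\pi_k/L$ and its columns the weights $\rho_\ell/L$, and let $\tilde\Phi$ be the corresponding moment map. We obtain a piecewise smooth path $\Gamma(t)$, $0\le t\le1$. The map $\tilde\Phi$ is constant along it, since every row and every column meets each $\omega_u$ once.

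The matrix $\Gamma(t)$ has no nonzero stress. Indeed, a stress restricts to zero on each regular patch, so all the row and column polynomials of that patch coincide. The regular patches include the edges of $K_{L,L}$ minus a perfect matching, and this graph is connected. So all the polynomials coincide. Hence $D_t:=D\tilde\Phi(\Gamma(t))$ is onto for every $t$.

*Step 3: shrinking.* The entrywise map $x\mapsto\frac12+\lambda x$, with $\lambda>0$, acts on the moments by an invertible affine map. It therefore preserves twins, regularity, (I) and the properties found in Step 2. Apply it to $\alpha^0$, $\beta^0$ and $\Gamma$. Call the first two images $\alpha^*$ and $\beta^*$, and keep the notation $\Gamma$ and $D_t$ for the new path. For small $\lambda$, its entries lie in $[1/3,2/3]$ and its length is as small as we wish.

*Step 4: empirical weights.* Split each class into $L$ subclasses whose sizes differ by at most one. Let $\check\Phi$ be the moment map whose weights are the proportions of these subclasses. Let $\tilde\alpha$ and $\tilde\beta$ be the matrices with every patch equal to $\alpha$ and to $\beta$, respectively. Consider the equation in $z$
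$$\check\Phi\Big(\Gamma(t)+(1-t)\big(\tilde\alpha-\Gamma(0)\big)+t\big(\tilde\beta-\Gamma(1)\big)+D_t^\top z\Big)=\check\Phi(\tilde\alpha).$$
For the unperturbed weights and endpoints, $z=0$ is a solution, and the Jacobian in $z$ is the invertible matrix $D_tD_t^\top$. By the implicit function theorem and compactness of $[0,1]$, for small perturbations there is a unique small solution $z(t)$. It is continuous and piecewise smooth, and it tends to zero together with its derivative as the perturbation vanishes. If $\hat\Phi(\alpha)=\hat\Phi(\beta)$, then $\check\Phi(\tilde\alpha)=\check\Phi(\tilde\beta)$, and uniqueness gives $z(0)=z(1)=0$.

We have joined the two $n\times d$ probability matrices by a path whose velocity satisfies the hypotheses of Corollary 1. For small perturbations, its entries lie in $[1/4,3/4]$ and its length is at most twice that of $\Gamma$. The total variation distance between the two laws of $M$ is at most
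$$\tfrac12\int_0^1\sqrt I\,dt\le C(r)\,\Lambda_{r,2}\,\mathrm{length}(\Gamma).$$
Choose $\lambda$ first, so that this is at most $1/2$, and then choose the neighbourhood. ∎

**Proposition 2.** Under the assumptions of Lemma 3, no estimator based on $(M,Z,W)$ is consistent for a.e. $\alpha$.

*Proof.* Suppose that $\hat\alpha$ is such an estimator. The twins $\alpha^*$ and $\beta^*$ have the same $\tau$ and $\xi$. They are therefore sorted by the same permutations, and $\alpha^{*\uparrow}\ne\beta^{*\uparrow}$. Let $\mathcal E$ be the event that $\hat\alpha$ is closer to $\alpha^{*\uparrow}$ than to $\beta^{*\uparrow}$. For small balls $O\ni\alpha^*$ and $O'\ni\beta^*$, dominated convergence gives
$$\int_O\mathbb P_\alpha(\mathcal E^c)\,d\alpha+\int_{O'}\mathbb P_\beta(\mathcal E)\,d\beta\to0.\tag{7}$$

Shrink $O$ if necessary. For $(\hat\pi,\hat\rho)$ close to $(\pi,\rho)$, the inverse function theorem gives a diffeomorphism $\sigma$ from $O$ into $O'$ with $\hat\Phi\circ\sigma=\hat\Phi$ and $|\det D\sigma|\ge1/C$. By Lemma 3,
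$$\mathbb P_\alpha(\mathcal E^c\mid Z,W)+\mathbb P_{\sigma(\alpha)}(\mathcal E\mid Z,W)\ge\tfrac12\qquad(\alpha\in O).$$
Integrating and changing variables, we get
$$\int_O\mathbb P_\alpha(\mathcal E^c\mid Z,W)\,d\alpha+C\int_{O'}\mathbb P_\beta(\mathcal E\mid Z,W)\,d\beta\ge\tfrac12\operatorname{vol}(O).$$
This holds with probability tending to one, and the law of the labels does not depend on $\alpha$. Taking expectations contradicts (7). ∎

### C.4 End of the proof

*Part 2.* Pass to a subsequence on which the maximum in $\psi=\max\{\varepsilon_{r_2},\min(\varepsilon_{r_1},d^{-1/2})\}$ is always attained by the same term.

If it is attained by the second term, apply Proposition 1 with $(r,s)=(r_1-1,1)$, for which $1/\Lambda_{r,s}\asymp\min(\varepsilon_{r_1},d^{-1/2})$. This case always occurs when $r_2=2$. Otherwise $r_2\ge3$, and we apply Proposition 1 with $(r,s)=(r_2-1,2)$, for which $1/\Lambda_{r,s}\asymp\varepsilon_{r_2}$.

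*Part 3.* Pass to a subsequence on which $n=O(d^{\lfloor\gamma_2\rfloor})$. Then $r=1+\lfloor\gamma_2\rfloor$ is at least $2$, and $\Lambda_{r,2}$ is bounded. If $\gamma_2$ is not an integer, then $N<gm$ and Proposition 1 applies. If $\gamma_2$ is an integer, then $N=gm$ and Proposition 2 applies. ∎

*Note.* Step 3 of Algorithm 1 is a method of moments. For moment estimators of block models that use the whole graph, see [3].

## References

1. A. Barvinok, J. A. Hartigan. The number of graphs and a random graph with a given degree sequence. *Random Structures Algorithms* 42 (2013).
2. R. Bott, L. W. Tu. *Differential Forms in Algebraic Topology*. Springer, 1982.
3. P. J. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39 (2011).
4. V. Brault, A. Channarond. Fast and consistent algorithm for the latent block model. arXiv:1610.09005.
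5. V. Brault, C. Keribin, M. Mariadassou. Consistency and asymptotic normality of latent block model estimators. *Electron. J. Stat.* 14 (2020).
6. E. R. Canfield, C. Greenhill, B. D. McKay. Asymptotic enumeration of dense 0-1 matrices with specified line sums. *J. Combin. Theory Ser. A* 115 (2008).
7. A. Channarond, J.-J. Daudin, S. Robin. Classification and estimation in the stochastic block model based on the empirical degrees. *Electron. J. Stat.* 6 (2012).
8. R. Connelly. Generic global rigidity. *Discrete Comput. Geom.* 33 (2005).
9. C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields* 162 (2015).
10. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).
11. G. Govaert, M. Nadif. Clustering with block mixture models. *Pattern Recognition* 36 (2003).
12. B. D. McKay, F. Skerman. Degree sequences of random digraphs and bipartite graphs. arXiv:1302.2446.
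13. H. Melánová, B. Sturmfels, R. Winter. Recovery from power sums. arXiv:2106.13981.
14. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
15. B. Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory Probab. Appl.* 45 (2001).
16. H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.* 9 (1957).
17. Y.-H. Tseng. Identifiable link probabilities from aggregated relational data: when does one network suffice? arXiv:2609.07077.
18. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
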